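# Acceleration with Smoothness Only at the Solution for Separable Data Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for accelerated proximal gradient methods involve a smoothness constant that is valid globally or along the iterates. In statistical inverse problems this constant can be infinite, or far larger than the curvature at the solution. We minimize $f+\phi$, where $\phi$ is closed and convex and $f$ is a sum of univariate convex functions of linear measurements $Ax$. Let $R$ bound the initial distance to a solution, and let $\omega(r)$ be the largest linearization error of $f$ on the ball of radius $r\le R$ around that solution.

For any positive $\varepsilon\ge\omega(r)$, a randomized FISTA-like method reaches the error $5\varepsilon$ with $\tilde O(R/r)$ inexact proximal steps and products with $A$ and $A^T$. The classical bound in terms of $\omega$ is $(R/r)^2$. No smoothness or Lipschitz continuity is assumed. The method needs a starting point in the interior of the domain of the data term, whose quality enters only through logarithms, and it solves univariate subproblems exactly. For the unsmoothed Poisson likelihood with integer counts, any convex regularizer and $\varepsilon\le1/4$, the cost is $\tilde O(1+R\sqrt{L_*/\varepsilon})$, where $L_*$ is the norm of the Hessian at the solution.

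**Keywords:** Proximal Gradient, Accelerated Methods, Local Smoothness, Poisson Likelihood

## 1. Introduction

This paper is about the problem

$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+\phi(x)\},\qquad f(x)=d(Ax),\qquad d(v)=\sum_{i=1}^m d_i(v_i).\tag{1}$$

**Assumption 1.**

- *The functions $d_i:\mathbb R\to(-\infty,\infty]$ and $\phi:\mathbb R^n\to(-\infty,\infty]$ are proper, closed and convex.*
- *The rows $a_i$ of $A$ have Euclidean norm one. (Known row norms can be absorbed into the $d_i$.)*
- *Problem (1) has a solution $x_*$, and a point $x_0\in\operatorname{dom}\phi$ with $Ax_0\in\operatorname{int}\operatorname{dom}d$ is given.*

Write $F_*=F(x_*)$ and $v_*=Ax_*$. By [18, Theorems 23.8 and 23.9], there is $q_*\in\partial d(v_*)$ with $-A^Tq_*\in\partial\phi(x_*)$. We measure the smoothness of $f$ at the solution by

$$\omega(r):=\sup_{\|\xi\|\le r}\{f(x_*+\xi)-f(x_*)-\langle q_*,A\xi\rangle\}\in[0,\infty].\tag{2}$$

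If $\nabla f$ is $L_f$-Lipschitz, FISTA [2] has error $O(L_fR^2/k^2)$ after $k$ iterations, where $R\ge\|x_0-x_*\|$. Bello-Cruz et al. [3] kept this rate under a relative error rule, and asked what can be done when $L_f$ is unknown or infinite. Grillo, Helou and Santos [9] settled the case of unknown $L_f$ with an adaptive line search.

The bound of [9] still involves $L_f$, and their emission tomography experiment shows how much this loses. The Poisson likelihood must first be smoothed, which gives $L_f\approx2.9\cdot10^9$. Their line search then accepts, at every iteration, a constant $3.6\cdot10^4$ times smaller. Other adaptive methods [14, 15, 19] estimate the curvature along the iterates, and this is not bounded in advance by the curvature at the solution. We ask whether an accelerated rate can be guaranteed from the behavior of $f$ near $x_*$ alone.

Without acceleration such a guarantee is classical. For finite $f$ and $\phi=0$, the normalized subgradient method has error at most $\omega(R/\sqrt k)$ [16, Section 3.2], [10]. Under the condition $\omega(r)\le Lr^2/2$ this is a $1/k$ rate, which no black-box first-order method can improve on general convex functions [8].

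Methods that exploit the form $d(Ax)$ need other assumptions. Smoothing [17] and primal-dual methods [5] use global Lipschitz or smoothness constants of $d$ to bound the objective error. The smooth perceptron [21] obtains a quadratic speedup in terms of the margin, but only for linear feasibility. For Poisson data, $1/k$ rates are proved in [12, 22], and the accelerated bound of [11] depends on a gain observed during the run. Smoothness relative to the entropy does not by itself permit acceleration [1].

**Contributions.** Under Assumption 1, we obtain the following results.

(i) The radius $R/\sqrt k$ can be replaced by $R/k$. With high probability, $\tilde O(k)$ inexact proximal steps and products with $A$ and $A^T$ give error $5\varepsilon$ for any positive $\varepsilon\ge\omega(R/k)$ (Theorem 4). Given crude bounds, neither $\omega$ nor $R$ has to be known (Corollary 1).

(ii) For Poisson, exponential and logistic data terms, the complexity of FISTA holds up to logarithms with $\|\nabla^2f(x_*)\|$ in place of $L_f$, below explicit accuracy thresholds (Corollaries 2 and 3). The regularizer is arbitrary, so isotropic total variation with box constraints is included.

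(iii) The radius $R/k$ is optimal on a standard class of span methods (Proposition 1).

Univariate convex minimizations are assumed to be exact. The notation $\tilde O$ hides powers of the logarithm $\ell$ defined in (4).

Several ingredients are borrowed. The outer loop is a method of multipliers with a nonquadratic penalty [4], followed by a residual correction in the spirit of [20]. The proximal error rule comes from [3, 9]. Lemma 2(c) is modeled on the potentials of [7]. The trace argument in Section 3 adapts spectral filtering from robust statistics [6, 13].

## 2. FISTA-like algorithms with adaptive smoothing

Each $d_i$ will be smoothed at its own scale, and the scales will be revised at every iteration. This section uses only two properties of the scales, listed in Definition 1. Section 3 shows how to achieve them.

**Assumption 2.** *The numbers $0<r\le R$, $\varepsilon>0$ and $\Gamma=2^S$, with $S\ge1$ an integer, satisfy $\|x_0-x_*\|\le R$, $\omega(r)\le\varepsilon$, and*

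$$\phi(x_0)+d(Ax_0+w)\le F_*+\Gamma\varepsilon\quad\text{whenever }\|w\|_\infty\le r/\Gamma.\tag{3}$$

Condition (3) holds for every large $\Gamma$. Indeed, by Assumption 1 there are $G_0,\sigma>0$ such that each $d_i$ is $G_0$-Lipschitz within distance $\sigma$ of $\langle a_i,x_0\rangle$. It then suffices that $\Gamma\ge\max\{r/\sigma,(F(x_0)-F_*+mG_0\sigma)/\varepsilon\}$.

Fix a failure probability $\delta\in(0,1)$, and put

$$\rho:=r/4,\qquad \ell:=\Big\lceil C_0\log\frac{mn\Gamma R}{r\delta}\Big\rceil,\tag{4}$$

where $C_0$ is a large absolute constant. Finitely many fixed polynomials in $m,n,\Gamma,R/r,1/\delta,\ell$ will occur. We choose $C_0$ so that $\ell\ge2$ and each of them is at most $2^\ell$, and we refer to this as *the choice of $\ell$*. For matrices, $\|\cdot\|$ is the spectral norm and $\langle X,Y\rangle=\operatorname{tr}XY$.

For $Y\succeq0$ let $\pi_i(Y):=\langle a_i,Ya_i\rangle$. On $\mathbb R^m$ define

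$$|\nu|_A:=\inf\{\sqrt{\operatorname{tr}Y}:Y\succeq0,\ \nu_i^2\le\pi_i(Y)\ \forall i\},\qquad |q|_*:=\sup_{|\nu|_A\le1}\langle q,\nu\rangle.$$

Both functions are absolutely homogeneous, and $|\cdot|_*$ is convex. The definitions give

$$\|\nu\|_\infty\le|\nu|_A,\qquad|Ax|_A\le\|x\|,\qquad|q|_*\le\|q\|_1,\qquad|\langle q,\nu\rangle|\le|q|_*|\nu|_A.$$

By separability, $\omega$ also controls perturbations outside the range of $A$.

**Lemma 1.** *If $|\nu|_A\le\rho$, then $d(v_*+\nu)\le d(v_*)+\langle q_*,\nu\rangle+\varepsilon$.*

*Proof.* Choose $Y\succeq0$ with $\operatorname{tr}Y\le r^2/12$ and $\nu_i^2\le\pi_i(Y)$. Let $(\lambda_j,e_j)$ be its orthonormal eigenpairs, and let $\xi=\sum_j\pm\sqrt{12\lambda_j}\,e_j$ with independent uniform signs. Then $\|\xi\|\le r$.

The variable $X_i=\langle a_i,\xi\rangle$ is symmetric, with $\mathbb EX_i^2=12\pi_i(Y)$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. Hölder's inequality gives Khintchine's bound $\mathbb E|X_i|\ge(\mathbb EX_i^2/3)^{1/2}\ge2|\nu_i|$.

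Let $D_i(t)=d_i(v_{*i}+t)-d_i(v_{*i})-q_{*i}t\ge0$ and $\bar D_i(t)=(D_i(t)+D_i(-t))/2$. On $\mathbb R_+$ the function $\bar D_i$ is convex and nondecreasing, and $\bar D_i(0)=0$. By Jensen's inequality,

$$\mathbb ED_i(X_i)=\mathbb E\bar D_i(|X_i|)\ge\bar D_i(2|\nu_i|)\ge2\bar D_i(|\nu_i|)\ge D_i(\nu_i).$$

Sum over $i$ and use $\sum_iD_i(X_i)\le\omega(r)$. □

The method runs in phases. The input of a phase is a triple $(E,\bar q,\nu)$, consisting of an accuracy, a multiplier estimate and a shift. We call it *admissible* if

$$E\ge\varepsilon,\qquad\rho|\bar q-q_*|_*\le12E,\qquad|\nu|_A\le\rho/2.\tag{5}$$

Within a phase we use

$$c:=2^{-\ell}E,\qquad L:=\frac{1152E}{\rho^2},\qquad M:=2^{16}\ell L,\qquad K:=\big\lceil2R\sqrt{M/E}\,\big\rceil.$$

Thus $K=O(\sqrt\ell R/r)$, independently of $E$. For $\pi>0$ let

$$P(\mu,\pi):=c\Big(\frac{\mu^2}{\pi}\Big)^{\ell},\qquad h_i(w,\pi):=\min_{\mu\in\mathbb R}\{d_i(w-\mu)+\bar q_i\mu+P(\mu,\pi)\}.\tag{6}$$

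The minimizer $\mu_i$ exists and is unique, since $P(\cdot,\pi)$ is strictly convex and superlinear. With it we associate

$$q_i:=\bar q_i+\partial_\mu P(\mu_i,\pi)\in\partial d_i(w-\mu_i),\qquad s_i:=-\partial_\pi P(\mu_i,\pi)=\ell P(\mu_i,\pi)/\pi.$$

**Lemma 2.** *Let $q_i,s_i$ correspond to $(w,\pi)$.*

(a) *For all $w'$ and $\pi'>0$, $\ h_i(w',\pi')\ge h_i(w,\pi)+q_i(w'-w)-s_i(\pi'-\pi)$.*

(b) *For fixed $w$, $s_i$ is nonincreasing in $\pi$ and tends to $0$ as $\pi\to\infty$, while $\pi^{\ell+1}s_i$ is nondecreasing.*

(c) *For all $e\in\mathbb R$, $\ h_i(w+e,\pi+\ell e^2)\le h_i(w,\pi)+q_ie+10\ell s_ie^2+4c$.*

*Proof.* (a) The function $P$ is jointly convex. Add its gradient inequality to the subgradient inequality of $d_i$.

(b) The monotonicity of $s_i$ follows from (a). Let $\pi<\pi'$, with minimizers $\mu,\mu'$. Adding their two optimality inequalities gives $(\pi^{-\ell}-\pi'^{-\ell})(\mu^{2\ell}-\mu'^{2\ell})\le0$. So $\pi^{\ell+1}s_i=\ell c\mu_i^{2\ell}$ is nondecreasing.

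As $\pi\to\infty$, $h_i$ is bounded above and $d_i$ has an affine minorant. Hence $P\le C(1+|\mu_i|)=C(1+\sqrt\pi(P/c)^{1/(2\ell)})$ for some $C$. Since $\ell\ge2$, this gives $P=O(\pi^{2/3})$, and $s_i\to0$.

(c) We drop the index $i$. Let $P$ and $P_\mu$ be the value and the $\mu$-derivative at $(\mu,\pi)$, and let $P^+=P(\mu+e,\pi+\ell e^2)$. Using the candidate $\mu+e$ in (6), it suffices to show

$$P^+\le P+P_\mu e+10\ell se^2+4c.$$

Put $u=\mu^2/\pi$ and $\gamma=\min\{(2\mu e+e^2)/\pi,\,1/\ell\}$. Then $(\mu+e)^2/(\pi+\ell e^2)\le u+\gamma$. Here the first bound drops $\ell e^2$, and the second is the Cauchy–Schwarz inequality.

Suppose $u\ge1$. We have $|\gamma|\le3|\mu e|/\pi$. This is clear if $|e|\le|\mu|$, and otherwise $-2|\mu e|/\pi\le\gamma\le u\le|\mu e|/\pi$. Since $\exp t\le1+t+t^2$ for $t\le1$,

$$P^+\le P\exp(\ell\gamma/u)\le P+\frac{P\ell\gamma}u+\frac{P\ell^2\gamma^2}{u^2}\le P+P_\mu e+\frac{(1+9\ell)se^2}{u}.$$

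Suppose $u<1$. Then $P^+\le c(1+1/\ell)^\ell\le3c$, and $|P_\mu e|=2\sqrt{\ell se^2}\sqrt{cu^{\ell-1}}\le\ell se^2+c$. The claim follows in both cases. □

For $x\in\mathbb R^n$ and $Y\succ0$, evaluate (6) at $(\langle a_i,x\rangle+\nu_i,\pi_i(Y))$ for each $i$. This gives vectors $\mu,q,s$ that depend on $(x,Y)$. Define

$$\psi(x,Y):=\sum_ih_i+L\operatorname{tr}Y,\qquad N(x,Y):=\sum_iP(\mu_i,\pi_i(Y))+L\operatorname{tr}Y,\qquad H(x,Y):=A^T\operatorname{diag}(s)A.$$

By Lemma 2(a), with $q$ and $H$ taken at $(x,Y)$,

$$\psi(x',Y')\ge\psi(x,Y)+\langle A^Tq,x'-x\rangle+\langle LI-H,Y'-Y\rangle.\tag{7}$$

We also use the reference value $V:=F_*+\langle q_*,\nu\rangle$ and the Lagrangian gap

$$\mathcal G(x,v):=\phi(x)+d(v)+\langle q_*,Ax-v\rangle-F_*.$$

The gap is convex and nonnegative, and $\mathcal G(x,Ax)=F(x)-F_*$.

**Lemma 3.** *For an admissible input and all $x$ and $Y\succ0$,*

$$\phi(x)+\psi(x,Y)-V=\mathcal G(x,Ax+\nu-\mu)+\langle\bar q-q_*,\mu\rangle+N,\tag{8}$$

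$$\langle\bar q-q_*,\mu\rangle+N\ge\frac{N-E}2\ge\frac{12E}\rho|\mu|_A-E.\tag{9}$$

*Proof.* Identity (8) is a substitution. For each $i$, $\mu_i^2/\pi_i(Y)\le(N/c)^{1/\ell}\le2(N+E)/E$. Also $\operatorname{tr}Y\le N/L$. Therefore $|\mu|_A^2\le2(N+E)^2/(EL)$, that is, $N+E\ge24E|\mu|_A/\rho$. This is the second inequality of (9). With (5) it gives $|\langle\bar q-q_*,\mu\rangle|\le(N+E)/2$, and hence the first. □

**Definition 1 (Smoothing Rule, SR).** *Given $y\in\mathbb R^n$ and $Y^-\succeq0$, a matrix $Z\succ0$ satisfies the SR at $(y,Y^-)$ if $H=H(y,Y^-+Z)$ obeys*

$$\|H\|\le1024L\qquad\text{and}\qquad\langle H,Z\rangle\ge L\operatorname{tr}Z-c.\tag{10}$$

The first condition asks for enough smoothing in every direction. The second forbids smoothing that does not pay for its cost $L\operatorname{tr}Z$.

**Framework 1.** *Let $z_0=x_0$, $t_0=0$ and $Y_0=0$. For $k=1,\dots,K$:*

1. *Set $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$, $\theta_k=1/t_k$ and $y_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}$.*
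2. *Take $Z_k$ satisfying the SR at $(y_k,(1-\theta_k)Y_{k-1})$. Set $\tilde Y_k=(1-\theta_k)Y_{k-1}+Z_k$ and $q_k=q(y_k,\tilde Y_k)$.*
3. *Find $x_k$ and $\sigma_k\ge0$ such that, with $\Delta_k=x_k-y_k$,*
$$0\in\partial_{\sigma_k}\phi(x_k)+A^Tq_k+M\Delta_k,\qquad\sigma_k\le\tfrac M4\|\Delta_k\|^2+c.\tag{11}$$
4. *Set $z_k=z_{k-1}+t_k\Delta_k$ and $Y_k=\tilde Y_k+\ell\Delta_k\Delta_k^T$.*

*The output is $x=x_K$, $\mu=\mu(x_K,Y_K)$ and $\hat q=t_K^{-2}\sum_kt_kq_k$.*

Here $\partial_\sigma$ is the $\sigma$-subdifferential. Condition (11) is the rule of [9, Definition 1] with zero residual, parameters $(\tau,L,\alpha,\delta)=(1/2,M/2,0,c)$, and $A^Tq_k$ as the gradient. We recall that $t_k^2-t_k=t_{k-1}^2$, $\sum_{j\le k}t_j=t_k^2$ and $k/2\le t_k\le k$.

**Lemma 4.** *Let the input be admissible, and put $\Psi_k=\phi(x_k)+\psi(x_k,Y_k)-V$ and $\Psi_0=0$. Then*

$$\Psi_k\le(1-\theta_k)\Psi_{k-1}+\theta_k\Big(\varepsilon-\frac\rho2|q_k-q_*|_*\Big)+\frac{M\theta_k^2}2\big(\|z_{k-1}-x_*\|^2-\|z_k-x_*\|^2\big)+(4m+2)c.$$

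*Proof.* We omit the index $k$ from $\theta,y,Z,\tilde Y,\Delta$. Take $\mu,q,s,H$ at $(y,\tilde Y)$, and let $v=Ay+\nu-\mu$ and $\tilde\psi=\psi(y,\tilde Y)$.

*The bound at the solution.* Put $B=d(v)+\langle q,v_*+\nu-v\rangle$. If $|w|_A\le\rho$, then $q\in\partial d(v)$ and Lemma 1 give

$$B+\langle q,w-\nu\rangle\le d(v_*+w)\le d(v_*)+\langle q_*,w\rangle+\varepsilon.$$

Optimizing over $w$ and using $|\nu|_A\le\rho/2$, we get

$$B+\phi(x_*)\le V+\varepsilon-\tfrac\rho2|q-q_*|_*.\tag{12}$$

In each row, $P-(q_i-\bar q_i)\mu_i+s_i\pi_i=(1-\ell)P\le0$. Adding these nonpositive terms to $B$ yields

$$B\ge\tilde\psi+\langle A^Tq,x_*-y\rangle-\langle LI-H,\tilde Y\rangle.\tag{13}$$

*The lower model.* Let $\bar x=(1-\theta)x_{k-1}+\theta x_*$. Add $\theta$ times (13) to $1-\theta$ times (7), taken with $(x',Y')=(x_{k-1},Y_{k-1})$. The latter is not needed for $k=1$, where $\theta=1$. The matrix terms add up to $\langle H-LI,Z\rangle\ge-c$. By the convexity of $\phi$ and (12),

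$$\tilde\psi+\langle A^Tq,\bar x-y\rangle+\phi(\bar x)-V\le(1-\theta)\Psi_{k-1}+\theta\big(\varepsilon-\tfrac\rho2|q-q_*|_*\big)+c.\tag{14}$$

*The step.* Apply Lemma 2(c) with $e=\langle a_i,\Delta\rangle$. Since $10\ell\|H\|+\ell L\le M/4$,

$$\psi(x_k,Y_k)\le\tilde\psi+\langle A^Tq,\Delta\rangle+\tfrac M4\|\Delta\|^2+4mc.$$

By (11), $\phi(x_k)\le\phi(\bar x)+\langle A^Tq+M\Delta,\bar x-x_k\rangle+\frac M4\|\Delta\|^2+c$. Adding these two inequalities shows that $\Psi_k$ is at most the left side of (14) plus

$$\tfrac M2\big(\|\bar x-y\|^2-\|\bar x-x_k\|^2\big)+(4m+1)c.$$

Finally, $\bar x-y=\theta(x_*-z_{k-1})$ and $\bar x-x_k=\theta(x_*-z_k)$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the input be admissible. After any $k\le K$ iterations of Framework 1,*

$$\|x_k-x_*\|\le7R,\qquad\|z_k-x_*\|\le7R,\qquad L\operatorname{tr}Y_k\le K^2E.\tag{15}$$

*The output satisfies*

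$$\mathcal G(x,Ax+\nu-\mu)\le3E,\qquad|\mu|_A\le\rho/4,\qquad\rho|\hat q-q_*|_*\le6E.\tag{16}$$

*Proof.* The case $k=0$ is clear. By the choice of $\ell$, $(4m+2)cK\le E/2$. Multiply Lemma 4 by $t_k^2$ and sum, to obtain

$$t_k^2\Psi_k+\frac M2\|z_k-x_*\|^2+\frac\rho2\sum_{j\le k}t_j|q_j-q_*|_*\le\frac32Et_k^2+\frac M2R^2.\tag{17}$$

By Lemma 3, $\Psi_k\ge(L\operatorname{tr}Y_k-E)/2$. Also $4MR^2\le K^2E\le9MR^2$. So (17) gives $\|z_k-x_*\|^2\le37R^2$ and $L\operatorname{tr}Y_k\le4E+MR^2\le K^2E$. The bound on $x_k=(1-\theta_k)x_{k-1}+\theta_kz_k$ follows by induction.

Now divide (17) at $k=K$ by $t_K^2\ge MR^2/E$. Lemma 3 and the convexity of $|\cdot|_*$ give

$$\mathcal G(x,Ax+\nu-\mu)+\frac{12E}\rho|\mu|_A+\frac\rho2|\hat q-q_*|_*\le3E.$$

All three terms are nonnegative, which proves (16). □

### 2.1. Multiplier updates and residual correction

Theorem 1 controls $d$ at $Ax+\nu-\mu$, whereas $d(Ax)$ may still be large or infinite. Algorithm 1 first improves the multiplier. It then uses the shifts to cancel the residuals $\mu$ in a weighted average. Every phase starts from $x_0$.

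**Algorithm 1: FISTA with adaptive smoothing**

*Data:* $x_0$, $R$, $r$, $\varepsilon$, $\Gamma=2^S$, $\delta$.

1. Set $\bar q=0$ and $\nu^1=0$.
2. For $j=2S,2S-1,\dots,1$: run Framework 1 with input $(2^j\varepsilon,\bar q,0)$, and replace $\bar q$ by $\hat q$.
3. For $j=1,\dots,2S$: run Framework 1 with input $(\varepsilon,\bar q,\nu^j)$ and call its output $(x^j,\mu^j,\hat q)$. Replace $\bar q$ by $\hat q$, and set $\nu^{j+1}=2\mu^j$.
4. Set $\tilde x=(1-\Gamma^{-2})^{-1}\sum_{j=1}^{2S}2^{-j}x^j$. Return $\hat x=(1-1/\Gamma)\tilde x+x_0/\Gamma$.

**Theorem 2.** *Under Assumptions 1 and 2, every input in Algorithm 1 is admissible, and $F(\hat x)-F_*\le5\varepsilon$.*

*Proof.* Let $\|w\|_\infty\le r/\Gamma$. Applying (3) and $\mathcal G\ge0$ at $\pm w$ gives $|\langle q_*,w\rangle|\le\Gamma\varepsilon$. Consequently,

$$r\|q_*\|_1\le\Gamma^2\varepsilon,\qquad\mathcal G(x_0,Ax_0+w)\le2\Gamma\varepsilon.\tag{18}$$

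The first input has $E=\Gamma^2\varepsilon$, so it is admissible. By (16) and induction, so are all later inputs.

Let $v^j=Ax^j+\nu^j-\mu^j$, and let $\tilde v$ be their average with the weights of $\tilde x$. Then $\mathcal G(\tilde x,\tilde v)\le3\varepsilon$. The sum $\sum_j2^{-j}(\mu^j-\nu^j)$ telescopes to $\Gamma^{-2}\mu^{2S}$, so $A\tilde x-\tilde v=\mu^{2S}/(\Gamma^2-1)$. Hence

$$A\hat x=(1-1/\Gamma)\tilde v+(Ax_0+w)/\Gamma,\qquad w:=\mu^{2S}/(\Gamma+1).$$

By (16), $\|w\|_\infty\le r/\Gamma$. The convexity of $\mathcal G$ and (18) give $\mathcal G(\hat x,A\hat x)\le3\varepsilon+2\varepsilon$. □

## 3. Evaluation of the SR

Fix $y$ and $Y^-$, and write $H(Z):=H(y,Y^-+Z)$. Let

$$\eta:=\frac1{20\ell^2},\qquad\beta:=1+\frac1{2\ell+2},\qquad\zeta:=\frac{2^\ell E}{nL}.$$

The basic operation finds a direction of high curvature by the power method. It then backtracks on the amount of smoothing in that direction.

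*Soften$(Z)$.* Draw a standard Gaussian $g\in\mathbb R^n$, and let $e$ be the unit vector along $H(Z)^\ell g$. If $H(Z)^\ell g=0$ or $\langle e,H(Z)e\rangle\le4L$, return $Z$. Otherwise start from $\alpha=(\beta-1)\min_i\pi_i(Y^-+Z)$, and multiply $\alpha$ by $\beta$ until $\langle e,H(Z+\alpha ee^T)e\rangle\le4L$. Return $Z+\alpha ee^T$.

**Algorithm 2: Evaluation of the SR**

1. Set $Z=\zeta I$.
2. Repeat $3\ell^2$ times: $Z\leftarrow\text{Soften}(Z)$.
3. While $\langle H(Z),Z\rangle<L\operatorname{tr}Z-c$: $\ Z\leftarrow\text{Soften}((1-\eta)Z)$.
4. Return $Z$.

No $n\times n$ matrix has to be formed. The matrices $Y$ and $Z$ enter only through their traces and the numbers $\pi_i$. One call of Soften uses $2\ell+1$ products with $A$ or $A^T$. Each trial value of $\alpha$ requires $m$ minimizations (6) and no further product.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let the input be admissible. Suppose that $\|y-x_0\|\le8R$ and $L\operatorname{tr}Y^-\le K^2E$. With probability at least $1-2^{-\ell}$, Algorithm 2 returns a matrix satisfying the SR after $O(\ell^3)$ calls of Soften, each with $O(\ell^2)$ trials.*

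*Proof.* Define

$$G(Z):=\psi(y,Y^-+Z)+L\operatorname{tr}Z-d(v_*)-\langle q_*,Ay+\nu-v_*\rangle.$$

Inequality (7) gives

$$G(Z')\ge G(Z)+\langle2LI-H(Z),Z'-Z\rangle.\tag{19}$$

*Step 1: $G$ never increases.* From one trial of Soften to the next, counting $\alpha=0$ as the initial trial, each $\pi_i$ grows by a factor at most $\beta$. By Lemma 2(b), each $s_i$ falls by a factor at most $\beta^{\ell+1}<2$, and the search terminates. So if Soften changes $Z$ to $Z'$, then $\langle e,H(Z')e\rangle\ge2L$. Inequality (19), based at $Z'$, gives $G(Z')\le G(Z)$.

Next, Lemma 2(b) and Bernoulli's inequality give

$$H((1-\eta)Z)\preceq(1-\eta)^{-\ell-1}H(Z),\qquad(1-\eta)^{-(\ell+1)(2\ell+1)}\le\tfrac32.\tag{20}$$

Suppose the condition in line 3 holds. Then (19), based at $(1-\eta)Z$, yields

$$G((1-\eta)Z)-G(Z)\le\eta\big(\tfrac32\langle H(Z),Z\rangle-2L\operatorname{tr}Z\big)\le-\tfrac\eta2L\operatorname{tr}Z.\tag{21}$$

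*Step 2: crude bounds.* At $Z=\zeta I$, use the candidate $\mu'=A(y-x_0)+\nu$ in (6). We have $|\mu_i'|\le9R$, and $\zeta\ge81R^2$ by the choice of $\ell$. So each penalty is at most $c$. Moreover,

$$d(Ax_0)-d(v_*)-\langle q_*,Ax_0-v_*\rangle\le F(x_0)-F_*\le\Gamma E,$$

and $\langle\bar q-q_*,\mu'\rangle\le(96R/\rho+6)E$ by (5). Hence, again by the choice of $\ell$,

$$G(\zeta I)\le(\Gamma+96R/\rho+6+m+K^2)E+2^{\ell+1}E\le(3\cdot2^\ell-\tfrac12)E.$$

On the other hand, $q_*\in\partial d(v_*)$ and (9) give $G(Z)\ge(N-E)/2+L\operatorname{tr}Z$, where $N=N(y,Y^-+Z)$. By Step 1, every iterate of Algorithm 2 satisfies

$$N/2+L\operatorname{tr}Z\le3\cdot2^\ell E.\tag{22}$$

In particular, $\operatorname{tr}H(\zeta I)\le\ell N/\zeta\le6\ell nL\le2^\ell L$.

*Step 3: the curvature bound.* Consider one call of Soften, and let $H,s$ and $H',s'$ be the values before and after it. Then $s'\le s$, so $0\preceq H'\preceq H$. For a unit eigenvector $w$ of $H'$ with eigenvalue $\lambda$, Jensen's inequality gives $\lambda^{2\ell}\le\langle w,Hw\rangle^{2\ell}\le\langle w,H^{2\ell}w\rangle$. Thus, with $\kappa_i=\|H^\ell a_i\|^2$,

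$$\operatorname{tr}H'^{\,2\ell+1}\le\operatorname{tr}(H^{2\ell}H')=\sum_is_i'\kappa_i.$$

Let $p=H^\ell g$. In every case $\langle p,H'p\rangle\le4L\|p\|^2$. Splitting the rows according to whether $\langle a_i,p\rangle^2<\kappa_i/16$, we obtain

$$\sum_is_i'\kappa_i\le\sum_is_i\kappa_i\,\mathbf 1\{\langle a_i,p\rangle^2<\kappa_i/16\}+64L\|p\|^2.$$

The variable $\langle a_i,p\rangle$ is a centered Gaussian with variance $\kappa_i$, so each indicator has mean at most $1/5$. Also $\sum_is_i\kappa_i=\operatorname{tr}H^{2\ell+1}$ and $\mathbb E\|p\|^2=\operatorname{tr}H^{2\ell}$. Since $64L\lambda^{2\ell}\le\frac18\lambda^{2\ell+1}+\frac18(512L)^{2\ell+1}$ for $\lambda\ge0$,

$$\mathbb E\operatorname{tr}H'^{\,2\ell+1}\le\tfrac13\operatorname{tr}H^{2\ell+1}+\tfrac n8(512L)^{2\ell+1}.$$

Let $Z^j$ be the result of the $j$-th call, with $Z^0=\zeta I$. Put $\Phi_j=\operatorname{tr}H(Z^j)^{2\ell+1}$, and $\Phi_j=0$ if the algorithm stops before that call. Allowing for the factor $3/2$ from (20),

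$$\mathbb E\Phi_{j+1}\le\tfrac12\mathbb E\Phi_j+\tfrac n8(512L)^{2\ell+1}.$$

Step 2 gives $\Phi_0\le(2^\ell L)^{2\ell+1}$. So $\mathbb E\Phi_j\le n(512L)^{2\ell+1}$ for $j\ge3\ell^2$.

Let $T=(2\ell+2)(4096/\eta+1)=O(\ell^3)$. By Markov's inequality, outside an event of probability at most $(T+1)n2^{-2\ell-1}\le2^{-\ell}$,

$$\|H(Z^j)\|\le1024L\quad\text{for all computed }Z^j\text{ with }3\ell^2\le j\le3\ell^2+T.\tag{23}$$

*Step 4: termination.* Assume (23), and suppose that the condition in line 3 holds at all these $T+1$ indices. Put $\tau_j=L\operatorname{tr}Z^j$. That condition and (22) give $2^{-\ell}E<\tau_j\le2^{\ell+2}E$. This range consists of $2\ell+2$ intervals of the form $(\tau,2\tau]$.

Suppose $J\ge1$ of the $\tau_j$ lie in one such interval, and let $j$ and $j'$ be the first and last of their indices. By (21), (19) and (23),

$$\tfrac\eta2(J-1)\tau\le G(Z^j)-G(Z^{j'})\le2\tau_j+1022\tau_{j'}\le2048\tau.$$

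So $J\le4096/\eta+1$, and there are at most $T$ indices in total, a contradiction. The algorithm therefore stops at one of these indices, and both conditions in (10) hold there.

Finally, $Z\succeq(1-\eta)^T\zeta I$ throughout, where $\eta T=O(\ell)$. By (22), every accepted $\alpha$ is at most $3n\zeta$. Each search thus covers a range of ratio $e^{O(\ell)}$, which takes $O(\ell^2)$ trials. □

We can now state the main result.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Run Algorithm 1, using Algorithm 2 to evaluate the SR. With probability at least $1-\delta$, it returns $\hat x$ with*

$$F(\hat x)-F_*\le5\varepsilon$$

*after $O(\ell^{3/2}R/r)$ inexact proximal steps (11), $O(\ell^{11/2}R/r)$ products with $A$ and $A^T$, and $O(m\,\ell^{13/2}R/r)$ univariate minimizations (6).*

*Proof.* There are $4SK=O(\ell^{3/2}R/r)$ iterations. Suppose that all earlier calls of Algorithm 2 succeeded. Then the current input is admissible, by the induction in Theorem 2, and (15) gives the hypotheses of Theorem 3. The current call therefore fails with conditional probability at most $2^{-\ell}$. By the choice of $\ell$, $4SK2^{-\ell}\le\delta$. When no call fails, Theorems 2 and 3 give the error and the counts. □

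A search over the parameters removes the need to know $\omega$ and $R$.

**Corollary 1.** *Let Assumption 1 hold, and put $R_0=\|x_0-x_*\|$. Suppose we know $\Lambda\ge2$ such that $1/\Lambda\le R_0\le\Lambda$, and such that $\phi(x_0)+d(Ax_0+w)\le F_*+\Lambda$ whenever $\|w\|_\infty\le1/\Lambda$. For each $k\ge1$, with probability at least $1-\delta$, one can compute $\hat x$ with*

$$F(\hat x)-F_*\le10\max\{\omega(R_0/k),\,1/\Lambda\}.$$

*This takes $k\cdot\operatorname{polylog}(mnk\Lambda/\delta)$ products, inexact proximal steps and evaluations of $F$, and $m$ times as many univariate minimizations.*

*Proof.* Let $\Gamma$ be the least power of two with $\Gamma\ge\Lambda^2$. For all powers of two $R,\varepsilon\in[1/\Lambda,2\Lambda]$, run Algorithm 1 with $r=R/(2k)$, and abort any run that exceeds the counts of Theorem 4. Return the best point among the results and $x_0$. There are $O(\log^2\Lambda)$ runs, and (3) holds in each of them.

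Let $\varepsilon'=\max\{\omega(R_0/k),1/\Lambda\}$. If $\varepsilon'>\Lambda$, then $x_0$ satisfies the claim. Otherwise Assumption 2 holds for the run with $R\in[R_0,2R_0)$ and $\varepsilon\in[\varepsilon',2\varepsilon')$. □

## 4. Applications

In this section the *cost* is the number of inexact proximal steps and products needed to reach the error $5\varepsilon$ with probability $1-\delta$. Assumption 1 is in force, $R\ge\|x_0-x_*\|$, and $\Gamma$ is chosen to satisfy (3). In each proof we take the largest $r\le R$ that obeys the stated restrictions.

### 4.1. Kullback–Leibler divergence function

Emission tomography with system matrix $B$, background $\varrho$ and counts $b$ has the data term

$$f(x)=\sum_i\big[(Bx+\varrho)_i-b_i\log(Bx+\varrho)_i\big].$$

A term with $b_i=0$ is linear. A term with $b_i>0$ is $+\infty$ unless $(Bx+\varrho)_i>0$. After zero rows are dropped and the others are normalized, $f$ has the form (1). The interior condition on $x_0$ says that $(Bx_0+\varrho)_i>0$ whenever $b_i>0$.

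**Corollary 2.** *Let the $b_i$ be nonnegative integers, and let $L_*=\|\nabla^2f(x_*)\|$. For $0<\varepsilon\le1/4$, the cost is $\tilde O(1+R\sqrt{L_*/\varepsilon})$.*

*Proof.* Let $L_*r^2\le\varepsilon$ and $\|\xi\|\le r$. For $b_i>0$ put $u_i=(B\xi)_i/(Bx_*+\varrho)_i$. Then $\sum_ib_iu_i^2=\langle\xi,\nabla^2f(x_*)\xi\rangle\le\varepsilon\le1/4$, so $|u_i|\le1/2$. Since $u-\log(1+u)\le u^2$ for $|u|\le1/2$, the linearization error $\sum_ib_i(u_i-\log(1+u_i))$ is at most $\varepsilon$. Thus $\omega(r)\le\varepsilon$, and Theorem 4 applies. □

The error here is measured in the original likelihood. In particular, the corollary covers the model of [9], in which $\phi$ is isotropic total variation plus a box constraint. For this $\phi$, the dual iteration of [9, Algorithm 2] reaches (11) in finitely many steps, by [9, Lemma 11] and $c>0$. Those steps involve no product with $A$ and are not included in our cost.

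### 4.2. Other data terms

**Corollary 3.**

(a) *Suppose each $d_i$ is $C^3$ on $\mathbb R$ with $|d_i'''|\le\gamma d_i''$, and let $L_*=\|\nabla^2f(x_*)\|$. Then the cost is $\tilde O(1+\gamma R+R\sqrt{L_*/\varepsilon})$.*

(b) *Suppose each $d_i$ is $(1/m)$-Lipschitz and affine on both sides of a point $b_i$. Suppose also that, for all $t>0$, the fraction of indices with $|\langle a_i,x_*\rangle-b_i|\le t$ is at most $p_0+p_1t$. Then the cost is $\tilde O(1+p_0R/\varepsilon+R\sqrt{p_1/\varepsilon})$.*

*Proof.* We use the functions $D_i$ from Lemma 1.

(a) We have $d_i''(v_{*i}+t)\le e^{\gamma|t|}d_i''(v_{*i})$. Integrating twice gives $D_i(t)\le d_i''(v_{*i})t^2$ for $\gamma|t|\le1$. So $\omega(r)\le\varepsilon$ when $\gamma r\le1$ and $L_*r^2\le\varepsilon$.

(b) On $[-r,r]$, $D_i$ vanishes if $|v_{*i}-b_i|>r$, and is at most $2r/m$ otherwise. So $\omega(r)\le2r(p_0+p_1r)$, which is at most $\varepsilon$ when $4p_0r\le\varepsilon$ and $4p_1r^2\le\varepsilon$. □

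Part (a) covers logistic regression and transmission tomography without background. Part (b) covers absolute deviations, quantile losses and hinge losses. It gives these nonsmooth problems the complexity of a smooth problem down to the accuracy $p_0^2/p_1$.

### 4.3. Discussion

Nesterov's chain construction [16, Section 2.1] shows that the radius $R/k$ has the right order for every degree of smoothness between Lipschitz and quadratic.

**Proposition 1.** *Let $k\ge1$, $n=2k$, $1\le p\le2$, $\phi=0$ and*

$$f(x)=|x_1-1|^p+\sum_{i=2}^n|x_i-x_{i-1}|^p.$$

*Let $x^0=0$ and $x^j\in\operatorname{span}\{A^Tq^1,\dots,A^Tq^j\}$, where $q_i^j=0$ whenever the $i$-th term of $f$ vanishes at all of $x^0,\dots,x^{j-1}$. Then, with $R=\|x_*\|$,*

$$F(x^k)-F_*>\omega\Big(\frac R{4(k+1)}\Big).$$

*Proof.* Here $x_*=(1,\dots,1)$, $R=\sqrt n$, $F_*=0$ and $A^Tq_*=0$. By induction, $x^j$ is supported on the first $j$ coordinates. The first $k+1$ differences at $x^k$ therefore sum to $-1$, and Jensen's inequality gives $f(x^k)\ge(k+1)^{1-p}$.

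A perturbation of norm $r$ changes the vector of differences by at most $2r$ in Euclidean norm. Hence $\omega(r)\le n(2r/\sqrt n)^p$. At the stated radius this is at most $k(k+1)^{-p}$. □

The constants and the powers of $\ell$ in Theorem 4 are large, and we have made no attempt to reduce them. The result is a complexity bound. We do not claim that Algorithm 1, as written, is faster in practice than the line search of [9].

## 5. Conclusions

For a separable data term and an arbitrary convex regularizer, the error after $\tilde O(k)$ operations is controlled by the data term on a ball of radius $R/k$ around the solution. Apart from the distance to the solution, the starting point enters only through logarithms. This squares the convergence speed of the classical growth bound. It also answers, for problem (1), the question of [3] on inexact acceleration without a Lipschitz gradient.

Randomness is used only to find directions of high curvature, and we do not know whether it can be avoided. We also do not know whether the same bound is attainable from values and gradients of $f$ alone, without separate access to $A$ and the $d_i$.
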